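# 1 A complete criterion for exactness of SC-bound

Claude

*Autonomous unpublished manuscript*

This note determines when the splitting and connectivity bound (SC-bound) equals the probability of overfitting of pessimistic empirical risk minimization. We give a criterion that covers every set of classifiers, all sample lengths and every threshold $\varepsilon$. Under explicit restrictions on these parameters we then turn it into a description of the SC-graph. The statements need some notation.

A set $\mathbb X$ of $L=\ell+k$ objects, $\ell,k\ge1$, is split uniformly at random into a training sample $X\in[\mathbb X]^\ell$ and a test sample $\bar X$. We identify a classifier with the set of objects on which it errs, so a set of classifiers $A$ is a nonempty family of subsets of $\mathbb X$. Put
$$n(a,X)=|a\cap X|,\qquad \delta(a,X)=\frac{n(a,\bar X)}{k}-\frac{n(a,X)}{\ell}.$$
A *pessimistic minimizer* on $X$ has the largest $|a|$ among the minimizers of $n(a,X)$ over $A$. Throughout, $\mu$ is a PessERM: $\mu X$ is a pessimistic minimizer, with remaining ties broken arbitrarily.

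For $x\notin a$ write $a+x=a\cup\{x\}$. The SC-graph has an edge $a\prec a+x$ whenever both classifiers belong to $A$. A *source* has no incoming edges, a *sink* has no outgoing edges, and a *chain* is a directed path. *Components* are connected components with directions ignored. The *protective set*, the *core* and the *prohibitive set* of $a\in A$ are
$$X_a=\{x\notin a: a+x\in A\},\qquad c_a=\bigcap_{b\in A,\ b\subseteq a}b,\qquad X'_a=a\setminus c_a .$$
Let $u(a)=|X_a|$ and $q(a)=|X'_a|$, and let $u$ and $q$ be their maxima over $A$. The *cell* of $a$ is
$$C_a=\{X\in[\mathbb X]^\ell: X_a\subseteq X,\ X'_a\subseteq\bar X\}.$$

The SC-bound of Vorontsov and Ivahnenko [2] is
$$Q_\varepsilon=\mathsf P[\delta(\mu X,X)\ge\varepsilon]\ \le\ \tilde Q_\varepsilon=\sum_{a\in A}\mathsf P[X\in C_a,\ \delta(a,X)\ge\varepsilon].$$
We call it *exact at $\varepsilon$* if $Q_\varepsilon=\tilde Q_\varepsilon$. We call it *termwise exact* if $[\mu X=a]=[X\in C_a]$ for all $a$ and $X$. Termwise exactness implies exactness at every $\varepsilon$.

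We call a set of classifiers an *antimatroid* if it has one source and one sink, and contains the boolean cube $B(a)=\{a\cup Y:Y\subseteq X_a\}$ of each of its members. After the source is subtracted from every member, these are the antimatroids of combinatorics [7].

Exact formulas for $Q_\varepsilon$ were first found for model sets, such as monotone chains and their multidimensional analogues [3, 4]. The closest general result is that of [1]: antimatroids have a termwise exact bound, and no other sets do if $\ell\ge2u$ and $k\ge2q$. This converse concerns termwise exactness only. For the equality $Q_\varepsilon=\tilde Q_\varepsilon$ it is false, as Example 1 shows. Exactness criteria are also the subject of the note [5], whose text we have not been able to consult.

A related theorem of Ardila and Maneva [6, Theorem 3.1] characterizes antimatroids, in complementary form, by a partition of the whole boolean lattice into intervals. When $\varnothing\in A$, this amounts to termwise exactness for all sample lengths at once. We treat one pair $\ell,k$ and one threshold at a time.

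Write $t_+=\max\{t,0\}$ and
$$h_a=\Big\lfloor\frac{\ell}{L}\big(|a|-\varepsilon k\big)\Big\rfloor,\qquad r_a=\min\{h_a,\ |c_a|,\ \ell-u(a)\}.$$
The inequality $\delta(a,X)\ge\varepsilon$ is equivalent to $n(a,X)\le h_a$. Call $a$ *active* if $r_a\ge(|a|-k)_+$.

**Theorem 1** *For any $A$, any $\ell,k\ge1$ and any real $\varepsilon$, the SC-bound is exact at $\varepsilon$ if and only if every active $a\in A$ and every $b\in A\setminus\{a\}$ satisfy*
$$\min\{r_a,\,|c_a\setminus b|\}+\big[\,|b|\ge|a|\,\big]\ \le\ \max\{|X_a\cap b|,\ |a\cup b|-k-r_a\}.\tag{1}$$

The criterion involves no enumeration of samples and can be checked in $O(|A|^2L)$ operations. For instance, if $\varnothing\in A$, it says that $X_a\cap b\neq\varnothing$ whenever $a\ne b$, $u(a)\le\ell$, $\varepsilon k\le|a|\le|b|$ and $|a\cup b|\le k$.

To describe the sets that satisfy (1), put
$$m=\min_{a\in A}|a|,\qquad M=\max_{a\in A}|a|,\qquad \tau=\frac1\ell+\frac1k,\qquad \varepsilon_0=\frac mk-\tau\big(1+(M-k)_+\big).$$

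**Theorem 2** *Let $\ell>u$, $k>q$ and $0<\varepsilon\le\varepsilon_0$. The SC-bound is exact at $\varepsilon$ if and only if the following two conditions hold:*

1. *every component of the SC-graph is an antimatroid;*
2. *for all $a,b$ in different components, with $s$ the source of the component of $a$,*
$$|a\cup b|\ \ge\ k+\min\{h_a,|s|\}+\min\{h_a,|s\setminus b|\}+\big[\,|b|\ge|a|\,\big].\tag{2}$$

*If moreover*
$$m+(\varepsilon+\tau)\max\{\ell,k\}\le L/2,\tag{3}$$
*then the bound is exact at $\varepsilon$ if and only if $A$ itself is an antimatroid.*

For example, let $\ell=k>\max\{u,q\}$ and $M\le k$, and let $p=m/L$ be the best error rate. Then the equality $Q_\varepsilon=\tilde Q_\varepsilon$ at a single positive $\varepsilon\le\min\{2p,1-2p\}-\tau$ forces $A$ to be an antimatroid.

We prove two further results. Theorem 8 characterizes termwise exactness for all $\ell,k$, and replaces the restrictions $\ell\ge2u$, $k\ge2q$ of [1] by the optimal ones $\ell>u$, $k>q$. Theorem 9 shows that, in the setting of Theorem 2 with long samples, the possible number of components changes from bounded to exponential at $\varepsilon=1/2$.

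Our first lemma isolates the argument behind the SC-bound [2]. A similar argument appears in [6]. Call $b\in A$ *$X$-minimal* if no $b'\in A$ has $b'\cap X\subsetneq b\cap X$. Every minimizer of $n(\cdot,X)$ is $X$-minimal.

**Lemma 3** *For every $X$-minimal $b$ there is $b^*\in A$ with $b\subseteq b^*$, $b^*\cap X=b\cap X$ and $X\in C_{b^*}$. If $b$ is a pessimistic minimizer on $X$, then $b^*=b$.*

**Proof:** Take an inclusion-maximal $b^*\in A$ subject to $b\subseteq b^*$ and $b^*\cap X=b\cap X$. An object $x\in X_{b^*}\setminus X$ would give a larger such classifier $b^*+x$. An object $y\in X'_{b^*}\cap X$ would give a classifier $b'\subseteq b^*\setminus\{y\}$, and then $b'\cap X\subsetneq b\cap X$. Both are impossible, so $X\in C_{b^*}$. If $b$ is a pessimistic minimizer, then $|b^*|\le|b|$, so $b^*=b$. ∎

In particular $X\in C_{\mu X}$, so termwise exactness means that the cells are pairwise disjoint. At a fixed threshold the relevant sets are
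$$D_a=\{X\in C_a: n(a,X)\le h_a\}.$$
The first equivalence below is Lemma 2 of [1]. The second removes the tie-breaking rule from the problem.

**Lemma 4** *The following statements are equivalent:*

1. *the SC-bound is exact at $\varepsilon$;*
2. *$\mu X=a$ for all $a\in A$ and $X\in D_a$;*
3. *$n(b,X)-n(a,X)\ge\big[\,|b|\ge|a|\,\big]$ for all distinct $a,b\in A$ and all $X\in D_a$.*

**Proof:** Since $X\in C_{\mu X}$, the number $\binom L\ell(\tilde Q_\varepsilon-Q_\varepsilon)$ counts the pairs $(a,X)$ with $X\in D_a$ and $\mu X\ne a$. Hence 1 and 2 are equivalent.

Statement 3 says that $a$ is the only pessimistic minimizer on each $X\in D_a$, so it implies 2. Conversely, assume 2, let $X\in D_a$, and let $b$ be any pessimistic minimizer on $X$. Then $n(b,X)=n(a,X)$ and $|b|=|a|$, and $X\in C_b$ by Lemma 3. Thus $X\in D_b$ and $b=\mu X=a$. ∎

The worst sample in statement 3 can be found explicitly. We do this in a more general form, which is needed again for Theorem 2.

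**Lemma 5** *Let $a,b\subseteq\mathbb X$, $c\subseteq a$, $P\subseteq\mathbb X\setminus a$ and $h\in\mathbb Z$. Put $r=\min\{h,|c|,\ell-|P|\}$ and*
$$D=\{X\in[\mathbb X]^\ell: P\subseteq X,\ a\cap X\subseteq c,\ n(a,X)\le h\}.$$
*Then $D\neq\varnothing$ if and only if $r\ge(|a|-k)_+$, and in that case*
$$\min_{X\in D}\big(n(b,X)-n(a,X)\big)=\max\{|P\cap b|,\ |a\cup b|-k-r\}-\min\{r,|c\setminus b|\}.$$

**Proof:** A sample $X\in D$ with $n(a,X)=j\le h$ consists of a $j$-element subset of $c$ and an $(\ell-j)$-element subset of $\mathbb X\setminus a$ containing $P$. The two parts can be chosen independently. Such a sample exists if and only if $0\le j\le\min\{h,|c|\}$ and $|P|\le\ell-j\le L-|a|$, that is, $(|a|-k)_+\le j\le r$.

Fix such a $j$ and write
$$n(b,X)-n(a,X)=|X\cap(b\setminus a)|-|X\cap(a\setminus b)|.$$
The subtracted term depends only on the first part of $X$, and its maximum is $\min\{j,|c\setminus b|\}$. The other term depends only on the second part. It is smallest when $P$ is completed by objects outside $a\cup b$ for as long as these are available. Its minimum is therefore
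$$\max\{|P\cap b|,\ \ell-j-(L-|a\cup b|)\}=\max\{|P\cap b|,\ |a\cup b|-k-j\}.$$
The resulting difference is nonincreasing in $j$, so the overall minimum is attained at $j=r$. ∎

Say that a set of classifiers $K$ *completes squares* if $a+x+y\in K$ whenever $a,\,a+x,\,a+y\in K$ and $x\ne y$. Every antimatroid completes squares. The next lemma is standard (see [7], and compare Lemma 4 and Theorem 5 of [1]). We include its proof for completeness.

**Lemma 6** *Let $K$ have a single source $s$ and complete squares. Then all members of $K$ contain $s$, the set $K$ is closed under unions, and*
$$X_a\cap b\ne\varnothing\quad\text{for all }a,b\in K\text{ with }b\not\subseteq a.\tag{4}$$
*In particular, $K$ is an antimatroid.*

**Proof:** Let $a,b\in K$. Following incoming edges backwards gives chains $s=a_0\prec\dots\prec a_n=a$ and $s=b_0\prec\dots\prec b_t=b$. In particular $s\subseteq a$.

We show that $a_i\cup b_j\in K$ by induction on $i+j$. This is clear if $i=0$ or $j=0$. Otherwise each of $a_i\cup b_{j-1}$ and $a_{i-1}\cup b_j$ exceeds $a_{i-1}\cup b_{j-1}$ by at most one object. Their union either equals one of them or completes a square, so it belongs to $K$.

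Thus $a\cup b\in K$. If $b\not\subseteq a$, the first $j$ with $b_j\not\subseteq a$ gives $a\cup b_j=a+x\in K$ for some $x\in b$, which proves (4). Closure under unions gives $B(a)\subseteq K$. By (4) a sink contains every member of $K$, so it is unique. ∎

The main structural step is to recover these local properties from exactness at one threshold.

**Lemma 7** *Let $\ell>u$, $k>q$ and $\varepsilon\le\varepsilon_0$, and let the SC-bound be exact at $\varepsilon$. Then:*

1. *any two classifiers $b\subsetneq a$ of $A$ are joined by a chain;*
2. *each component has a single source $s$, and $c_a=s$ for all $a$ in that component;*
3. *$A$ completes squares.*

**Proof:** Put $g=1+(M-k)_+$. The assumption $\varepsilon\le\varepsilon_0$ says exactly that $h_a\ge g$ for all $a\in A$. We use two observations.

(a) *If $X\in C_a$ and $n(b,X)\le n(a,X)\le g$, then $b\subseteq a$.*

Indeed, $X\in D_a$, so $\mu X=a$ by Lemma 4. Hence $b$ also minimizes the number of training errors. The classifier $b^*$ of Lemma 3 has $X\in C_{b^*}$ and $n(b^*,X)\le g$. So $X\in D_{b^*}$, and $b\subseteq b^*=\mu X=a$.

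(b) *Let $y\notin X_a\cup X'_a$. Among the samples $X\in C_a$ with $n(a,X)\le g$, some contain $y$ and some do not.*

To see this, note that $|c_a|=|a|-q(a)\ge(|a|-k)_+$. Also $\ell-u(a)\ge(|a|-k)_+$, since $u(a)\le\min\{\ell,L-|a|\}$. Lemma 5 with $P=X_a$, $c=c_a$ and $h=(|a|-k)_+$ now gives $X\in C_a$ with $n(a,X)\le g-1$. The sets $X\setminus X_a$ and $\bar X\setminus X'_a$ are nonempty, because $\ell>u$ and $k>q$, and $y$ lies in one of them. Exchange $y$ with an object of the other. The sample stays in $C_a$, and $n(a,X)$ grows by at most one.

For statement 1 it suffices to show that $b\subsetneq a$ implies $X_b\cap a\neq\varnothing$, and then to iterate. Suppose that $X_b\cap a=\varnothing$. If $|a|\ge k$, choose a test sample with $X'_a\subseteq\bar X\subseteq a$. Otherwise choose one with $a\subseteq\bar X\subseteq\mathbb X\setminus X_b$. Since $c_a\subseteq c_b$, we have $X'_b\cup(a\setminus b)\subseteq X'_a$. In both cases, therefore, $X\in C_b$ and $n(a,X)=n(b,X)=(|a|-k)_+\le g$. Observation (a), with the roles of $a$ and $b$ exchanged, gives $a\subseteq b$, a contradiction.

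For statement 2 consider an edge $a\prec a+x$. Clearly $c_{a+x}\subseteq c_a$. Suppose that $y\in c_a\setminus c_{a+x}$. Then some $b\in A$ satisfies $b\subseteq(a+x)\setminus\{y\}$. By (b) choose $X\in C_a$ with $y\in X$ and $n(a,X)\le g$. Compared with $a$, the classifier $b$ loses the training error $y$ and gains at most the error $x$. So $n(b,X)\le n(a,X)$, and (a) gives $b\subseteq a$. This contradicts $y\in c_a\setminus b$.

Hence the core is constant on each component. By statement 1 every source $s$ is inclusion-minimal in $A$, so $c_s=s$. Statement 2 follows.

For statement 3 suppose that $a,\,a+x,\,a+y\in A$ with $x\neq y$, but $a+x+y\notin A$. Then $y\notin X_{a+x}\cup X'_{a+x}$. By (b) choose $X\in C_{a+x}$ with $y\notin X$ and $n(a+x,X)\le g$. Since $n(a+y,X)=n(a,X)\le n(a+x,X)$, observation (a) gives $a+y\subseteq a+x$, which is false. ∎

These lemmas yield the two main theorems.

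**Proof of Theorem 1:** In Lemma 5 take $P=X_a$, $c=c_a$ and $h=h_a$. Then $D=D_a$ and $r=r_a$. So $D_a$ is nonempty exactly when $a$ is active. For such $a$, the inequality in statement 3 of Lemma 4 holds on all of $D_a$ if and only if (1) holds. ∎

**Proof of Theorem 2:** *Sufficiency.* This part holds for all $\ell$, $k$ and $\varepsilon$. We verify (1). Let $a$ be active and let $s$ be the source of its component, so that $c_a\subseteq s$.

If $b\ne a$ lies in the same component, then $c_a\setminus b=\varnothing$. Moreover, $|b|\ge|a|$ implies $X_a\cap b\ne\varnothing$ by (4). So (1) holds. If $b$ lies in another component, then
$$r_a\le\min\{h_a,|s|\},\qquad \min\{r_a,|c_a\setminus b|\}\le\min\{h_a,|s\setminus b|\},$$
and (1) follows from (2).

*Necessity.* By Lemmas 7 and 6 every component is an antimatroid. Let $a,b$ lie in different components and let $s=c_a$ be the source below $a$. Consider
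$$D=\{X\in[\mathbb X]^\ell: a\cap X\subseteq s,\ n(a,X)\le h_a\}.$$

Take $X\in D$. Starting from $a$, follow edges that add objects of $\bar X$ for as long as possible, and let $a'$ be the last classifier reached. Then $X_{a'}\subseteq X$, $a'\cap X=a\cap X\subseteq s=c_{a'}$ and $h_{a'}\ge h_a$. Thus $X\in D_{a'}$ and $\mu X=a'$. In particular $n(b,X)\ge n(a,X)$.

Suppose that equality holds and $|b|\ge|a|$. Then $b$ minimizes the number of training errors, and the classifier $b^*$ of Lemma 3 satisfies $n(b^*,X)\le h_a\le h_{b^*}$. So $X\in D_{b^*}$ and $b^*=\mu X=a'$. But $b^*$ lies in the component of $b$ by statement 1 of Lemma 7, a contradiction. Hence
$$n(b,X)-n(a,X)\ge\big[\,|b|\ge|a|\,\big]\quad\text{for all }X\in D.$$

Apply Lemma 5 with $P=\varnothing$, $c=s$ and $h=h_a$, so that $r=\min\{h_a,|s|,\ell\}$. Each of these three numbers is at least $(|a|-k)_+$, so $D\ne\varnothing$. We obtain
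$$(|a\cup b|-k-r)_+\ \ge\ \min\{r,|s\setminus b|\}+\big[\,|b|\ge|a|\,\big].$$
By statement 1 of Lemma 7, $s\not\subseteq b$. Since also $h_a\ge1$, the right side is positive. Hence $|a\cup b|-k-r>0$, which forces $r<\ell$. Thus $r=\min\{h_a,|s|\}$, and the inequality becomes (2).

*The last assertion.* Suppose that the bound is exact and that $s,s'$ are distinct sources. Apply (2) with $a=s$ and $b=s'$, noting that $h_s\le|s|$ because $\varepsilon>0$. If $|s\setminus s'|<h_s$, then (2) gives
$$|s'|=|s\cup s'|-|s\setminus s'|\ge k+h_s>M,$$
which is impossible. Therefore
$$|s\cup s'|\ \ge\ k+2h_s+\big[\,|s'|\ge|s|\,\big].\tag{5}$$

Now choose $s$ with $|s|=m$. Put $\lambda=\ell/L$ and $\eta=\varepsilon+\tau$, and write $|s|=L/2+\alpha$, $|s'|=L/2+\beta$, where $\alpha\le\beta$. Since $\lambda\tau k=1$, we have $h_{s'}>\lambda(|s'|-\eta k)$. Inequality (5), with $s$ and $s'$ exchanged, gives
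$$L+\min\{0,\alpha+\beta\}\ \ge\ |s\cup s'|\ >\ L+2\lambda(\beta-\eta k).$$
Thus $\beta<\eta k$ and $\alpha>(2\lambda-1)\beta-2\lambda\eta k$.

If $\lambda\le1/2$, substituting $\beta<\eta k$ gives $\alpha>-\eta k$. If $\lambda>1/2$, substituting $\beta\ge\alpha$ gives $\alpha>-\eta\ell$. Both conclusions contradict (3). So under (3) there is only one component, and $A$ is an antimatroid. The converse is a case of sufficiency. ∎

Termwise exactness has a simpler criterion, which is a truncated form of (4). Let $S=\bigcap_{a\in A}a$ be the set of errors common to all classifiers.

**Theorem 8** *For any $\ell,k\ge1$, the SC-bound is termwise exact if and only if every $a\in A$ with $u(a)\le\ell$ and $q(a)\le k$ satisfies both of the following:*

1. *$c_a=S$ or $u(a)=\ell$;*
2. *$X_a\cap b\ne\varnothing$ for every $b\in A$ with $b\not\subseteq a$ and $|a\cup b|\le k+|S|$.*

*If $\ell>u$ and $k>q$, this holds if and only if $A$ is an antimatroid.*

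**Proof:** Assume that the cells are disjoint, and let $X\in C_a$. By Lemma 3, every $X$-minimal $b$ has $b^*=a$, so $b\subseteq a$ and $b\cap X=a\cap X$. The training errors of any classifier include those of some $X$-minimal one. It follows that $a\cap X=S\cap X$.

Let $u(a)\le\ell$ and $q(a)\le k$. If condition 1 fails, take $y\in c_a\setminus S$ and a sample with $X_a+y\subseteq X\subseteq\mathbb X\setminus X'_a$. Then $X\in C_a$ but $a\cap X\ne S\cap X$, a contradiction. If condition 2 fails for some $b$, take a test sample with $(a\cup b)\setminus S\subseteq\bar X\subseteq\mathbb X\setminus X_a$. Then $X\in C_a$ and $b\cap X=S\cap X$. So $b$ is $X$-minimal and $b\subseteq a$, again a contradiction.

Conversely, assume both conditions, and let $X\in C_a\cap C_b$ with $b\not\subseteq a$. The conditions apply to $a$ and $b$, since their cells are nonempty. We have $a\cap X\subseteq S$: either $c_a=S$, or $X=X_a$ is disjoint from $a$. Likewise $b\cap X\subseteq S$. Hence $|a\cup b|\le k+|S|$, and there is an object
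$$x\in X_a\cap b\subseteq X\cap b\subseteq S\subseteq a.$$
This contradicts $X_a\cap a=\varnothing$, so the cells are disjoint.

Finally, let $\ell>u$ and $k>q$. An antimatroid satisfies both conditions by Lemma 6. In the other direction, condition 1 gives $c_a=S$ for all $a$. An inclusion-minimal classifier equals its core, so $S\in A$. Also $|a|=|S|+q(a)\le|S|+k-1$ for all $a$.

Condition 2, applied repeatedly to pairs $a\subsetneq b$, now gives a chain from $S$ to every $b$. So $S$ is the only source. Applied to the pair $a+x$, $a+y$, it gives $y\in X_{a+x}$. So $A$ completes squares, and it is an antimatroid by Lemma 6. ∎

Inequality (5) keeps the sources of different components apart, like the words of an error-correcting code. The next proof adapts Plotkin's double counting [8] and Gilbert's greedy construction [9].

**Theorem 9** *Consider the sets $A$ for which $\ell>u$, $k>q$, $0<\varepsilon\le\varepsilon_0$ and the SC-bound is exact at $\varepsilon$. Let $N$ be the number of components.*

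1. *If $2\varepsilon+\tau<1$, then $N<2/(1-2\varepsilon-\tau)$.*
2. *If $0<\varepsilon<1/2$, every integer $N$ with $2\le N<2/(1-2\varepsilon)$ occurs for some arbitrarily large $\ell$ and $k$.*
3. *If $1/2<\varepsilon\le1-\tau$, there is such a set with $N\ge\exp\big((2\varepsilon-1)^2/(2\tau)\big)$.*

**Proof:** Put $\lambda=\ell/L$. In statement 1 we may assume $N\ge2$. Add (5) to the same inequality with $s$ and $s'$ exchanged. Since all terms are integers,
$$|s\cup s'|\ge k+h_s+h_{s'}+1>k+\lambda(|s|+|s'|)-2\lambda\varepsilon k-1.$$
Substituting $|s|+|s'|=|s\cup s'|+|s\cap s'|$ and dividing by $\lambda k=1/\tau$ gives
$$\frac{|s\cap s'|}{k}+\frac{L-|s\cup s'|}{\ell}<2\varepsilon+\tau .$$

Sum this over the $N(N-1)$ ordered pairs of distinct sources. An object that belongs to exactly $j$ sources contributes
$$\frac{j(j-1)}k+\frac{(N-j)(N-j-1)}\ell\ \ge\ \frac{\big(f(j)+f(N-j)\big)^2}{L},\qquad f(t)=\sqrt{t(t-1)},$$
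by the Cauchy–Schwarz inequality. The function $f$ is concave on $[1,\infty)$, so $f(j)+f(N-j)\ge f(N-1)$ for $1\le j\le N-1$. The same inequality is clear for $j=0$ and $j=N$. Summing over the $L$ objects gives
$$(N-1)(N-2)<N(N-1)(2\varepsilon+\tau),$$
which is statement 1.

For the other two statements we use sets in which all classifiers have the same size $m$. Then $u=q=0$ and each classifier is a component. Condition (2) holds as soon as
$$|a\cup b|>k+2\lambda(m-\varepsilon k)\quad\text{for all }a\ne b.\tag{6}$$

In statement 2 we have $\varepsilon>1/2-1/N$. Fix an integer $R\ge N$ with $(1-1/R)\varepsilon>1/2-1/N$. Let $k$ be a multiple of $N$, let $L=Rk$, and let $A$ be a partition of $\mathbb X$ into $N$ sets of size $m=L/N$. Then (6) reduces to $\lambda\varepsilon>1/2-1/N$, which holds by the choice of $R$. Since $k\le m\le L/2$, we also have
$$\varepsilon_0=\frac{L-m}{\ell}-\tau>\frac12-\tau,$$
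and this exceeds $\varepsilon$ for large $k$.

In statement 3 take $m=k$, so that $\varepsilon_0=1-\tau$. Condition (6) becomes $|b\setminus a|>2(1-\varepsilon)/\tau$. For a fixed $a$ and a uniformly random $k$-element set $b$, the variable $Z=|b\setminus a|$ is hypergeometric with mean $1/\tau$. Chernoff's bound
$$\mathsf P[Z\le(1-\gamma)\mathsf EZ]\le\exp(-\gamma^2\,\mathsf EZ/2),\qquad 0<\gamma<1,$$
holds for such variables by Hoeffding's comparison of sampling with and without replacement [10, Theorem 4].

Take $\gamma=2\varepsilon-1$. Each classifier then excludes at most a fraction $\exp(-\gamma^2/(2\tau))$ of all $k$-element sets, itself included. An inclusion-maximal family satisfying (6) excludes all of them, so it has at least $\exp(\gamma^2/(2\tau))$ members. ∎

We close with four examples. The first three show why the restrictions above are needed. The last gives termwise exact sets whose learning algorithm does not come from any antimatroid.

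**Example 1.** Let $\ell=k$, and let $A$ consist of two disjoint classifiers of size $m$, where $1\le m\le k$. By (6) and the sufficiency part of Theorem 2, the bound is exact whenever $m+\varepsilon k>L/2$. If $m>k/2+1$, such thresholds include some $\varepsilon\le\varepsilon_0$. So for $\ell=k$ restriction (3) is optimal up to the term $\tau k=2$. For $m=k$ the bound is exact at every $\varepsilon>0$, although $A$ has two sources and satisfies $\ell\ge2u$, $k\ge2q$.

**Example 2.** Let $A=\{s+x,\ s+y,\ s+x+y\}$, where $\ell\ge2$, $k\ge3$ and $|s|+2\le k$. Here $u=1$ and $q=2$, and the SC-graph is connected with two sources. By Theorem 2 the bound is not exact at any $\varepsilon\in(0,\varepsilon_0]$.

For $\varepsilon>\varepsilon_0$ both sources have $h_a\le0$. If a source $a$ is active, the left side of (1) equals 1, and $|X_a\cap b|=1$ for both choices of $b$. For the sink the left side is 0. So the bound is exact at every $\varepsilon>\varepsilon_0$, and for these sets the range of $\varepsilon$ in Theorem 2 cannot be extended.

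**Example 3.** Let $A$ consist of all proper subsets of a set of $k+1$ objects. Then $q=k$, $u\le k+1$, and there are $k+1$ sinks. Both conditions of Theorem 8 hold for every $\ell$.

Next let $A$ consist of all nonempty subsets of a set of $\ell+1$ objects. Then $u=\ell$, $q=\ell+1$, and there are $\ell+1$ sources. Singletons have $u(a)=\ell$, all other members have an empty core, and $X_a$ meets every $b\not\subseteq a$. So both conditions hold for every $k$. Thus neither $\ell>u$ nor $k>q$ can be weakened to a non-strict inequality, however long the other sample is.

**Example 4.** Let $\ell\ge2$, $k\ge3$ and $\mathbb X=\mathbb Z_L$. Put $w_i=\{i+2,\dots,i+k\}$ for $i\in\mathbb Z_L$. The set $w_i\cup\{i\}$ contains no $w_j$ with $j\ne i$. Let $A$ consist of all the $w_i$, together with all sets of at least $k$ objects other than the sets $w_i\cup\{i\}$.

If $|a|>k$, then $a$ with any one object removed still contains a member of $A$. So $X'_a=a$ and $C_a=\varnothing$. If $|a|=k$, the cell consists of the single split with $\bar X=a$. The cell of $w_i$ consists of the single split with $\bar X=w_i\cup\{i\}$. The cells are disjoint, so the bound is termwise exact.

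Suppose that a PessERM over some antimatroid $A^*$ makes the same choice as $\mu$ on every sample. Then $A^*$ contains all the $w_i$, so its source lies in $\bigcap_i w_i=\varnothing$. Hence $A^*$ contains some singleton $\{i\}$ and, by Lemma 6, the set $w_i\cup\{i\}$. When this set is the test sample, PessERM over $A^*$ prefers it to $w_i=\mu X$, a contradiction. So for all $\ell\ge2$ and $k\ge3$, Theorem 8 covers learning algorithms that no set satisfying the conditions of [1] can produce.

## References

[1] *Necessary and sufficient conditions for exactness of SC-bound.* Manuscript chapter.

[2] K. Vorontsov, A. Ivahnenko. Tight combinatorial generalization bounds for threshold conjunction rules. *Pattern Recognition and Machine Intelligence (PReMI 2011)*, LNCS 6744, 66–73, 2011.

[3] K. V. Vorontsov. Exact combinatorial bounds on the probability of overfitting for empirical risk minimization. *Pattern Recognition and Image Analysis* 20(3), 269–285, 2010.

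[4] P. V. Botov. Exact estimates of the probability of overfitting for multidimensional modeling families of algorithms. *Pattern Recognition and Image Analysis* 21(1), 52–65, 2011.

[5] N. K. Zhivotovskiy, K. V. Vorontsov. Criteria for exactness of combinatorial generalization bounds (in Russian). *Intelligent Information Processing (IIP-9)*, 2012.

[6] F. Ardila, E. Maneva. Pruning processes and a new characterization of convex geometries. *Discrete Mathematics* 309, 3083–3091, 2009. arXiv:0706.3750.

[7] B. Korte, L. Lovász, R. Schrader. *Greedoids.* Springer, 1991.

[8] M. Plotkin. Binary codes with specified minimum distance. *IRE Transactions on Information Theory* 6, 445–450, 1960.

[9] E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal* 31, 504–522, 1952.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30, 1963.
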